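# Sharp a priori error estimates for a bilinear optimal control problem of Maxwell's equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest order Nédélec approximation of an optimal control problem for time-harmonic Maxwell's equations in a polyhedron, where finitely many bounded controls multiply the complex permittivity. We assume piecewise Lipschitz coefficients, a source in $\mathbf H(\operatorname{div})$, desired states that are piecewise in $\mathbf H^r$, and the second-order sufficient condition. Nothing is assumed about the approximation of the adjoint state. Let $\lambda$ be the smallest singular exponent at the optimal control, capped at one. Under a nonresonance condition, which entails $\lambda<1$, the control error is $O(h^{2\lambda}|\log h|^2)$ for $r\ge\lambda$ and $O(h^{\lambda+r}|\log h|)$ for $r<\lambda$. Without that condition, the bounds hold for every smaller exponent. For smooth desired states this doubles the known order. Both bounds are optimal, logarithms included, for a class of problems with piecewise constant permittivity, constant loss tangent, inactive constraints, and quasi-uniform meshes. In a checkerboard medium, every $\lambda\in(0,1)$ occurs, and there are polynomial data for which the error has exact order $h^{2\lambda}|\log h|^2$.

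**Key words.** optimal control, time-harmonic Maxwell's equations, edge elements, interface singularities, error estimates, lower bounds.

**AMS subject classifications.** 35Q60, 49K20, 49M25, 65N15, 65N30.

## 1. Introduction

This paper concerns the order of convergence of edge element approximations to a problem in which finitely many controls act on a coefficient of Maxwell's equations. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with boundary $\Gamma$, partitioned into polyhedral subdomains $\Omega_1,\dots,\Omega_\ell$. For $\alpha>0$ and square integrable complex fields $\mathbf y_\Omega,\mathbf E_\Omega$, the problem is to minimize

$$
\mathcal J(\mathbf y,\mathbf u)=\tfrac12\|\mathbf y-\mathbf y_\Omega\|^2+\tfrac12\|\operatorname{curl}\mathbf y-\mathbf E_\Omega\|^2+\tfrac\alpha2|\mathbf u|^2 \tag{1.1}
$$

subject to

$$
\operatorname{curl}\mu^{-1}\operatorname{curl}\mathbf y-\omega^2(\varepsilon_\sigma\cdot\mathbf u)\mathbf y=\mathbf f\ \text{ in }\Omega,\qquad \mathbf y\times\mathbf n=\mathbf 0\ \text{ on }\Gamma, \tag{1.2}
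$$

and

$$
\mathbf u\in U_{ad}=\{\mathbf v\in\mathbb R^\ell:\mathbf a\le\mathbf v\le\mathbf b\},\qquad \mathbf 0<\mathbf a<\mathbf b. \tag{1.3}
$$

Here $\omega>0$, $\varepsilon_\sigma=\varepsilon+\mathrm i\sigma/\omega$, and $\varepsilon_\sigma\cdot\mathbf u$ equals $u_k\varepsilon_\sigma$ on $\Omega_k$. Throughout, $\mathbf f\in\mathbf H(\operatorname{div},\Omega)$, and $\mu,\varepsilon,\sigma$ are real, Lipschitz on each $\Omega_k$, and bounded below by a positive constant.

Problem (1.1)–(1.3) was analyzed by Fuica, Lepe, and Venegas [13]. At a local solution $\mathbf u^*$ that satisfies the second-order sufficient condition, they obtain

$$
|\mathbf u^*-\mathbf u_h^*|\lesssim h^{\min\{s,\mathfrak s\}},\qquad s<\mathfrak t; \tag{1.4}
$$

see [13, Theorem 5.6]. The number $\mathfrak t<1/2$ is the regularity exponent of [9]. The number $\mathfrak s$ comes from an additional hypothesis, namely that the adjoint state is approximated in $\mathbf L^2$ with order $h^{\mathfrak s}$. We know of no better estimate for this problem. Earlier, Yousept [19] proved convergence without a rate for coefficient control of the eddy current equations.

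For scalar elliptic equations, duality is known to give higher orders for finitely many parameters. Becker and Vexler [3] used it in a posteriori estimates, and Rannacher and Vexler [18] in a priori estimates with pointwise measurements. Becker, Innerberger, and Praetorius [2] bounded the parameter error by a product of energy errors when the parameters enter the source linearly. Recent estimates for distributed coefficients in scalar equations can be found in [8, 17].

We also use duality. In (1.2), however, the control enters the leading part of the equation $-\omega^2\operatorname{div}((\varepsilon_\sigma\cdot\mathbf u)\mathbf y)=\operatorname{div}\mathbf f$, and therefore changes the singular exponents of the field. This effect determines the exact order. Let $\lambda^*\in(0,1]$ be the smallest singular exponent at $\mathbf u^*$, as defined in section 3.2, and let the desired states be piecewise in $\mathbf H^r$, $0\le r\le1$. Under the second-order sufficient condition we prove

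$$
|\mathbf u^*-\mathbf u_h^*|\lesssim
\begin{cases}
h^{2\lambda}|\log h|^2, & r\ge\lambda,\\
h^{\lambda+r}|\log h|, & r<\lambda
\end{cases} \tag{1.5}
$$

on shape regular meshes that resolve the partition (Theorem 5.4). This holds for all $0<\lambda<\max\{\lambda^*,\mathfrak t\}$, and for $\lambda=\lambda^*$ under the nonresonance condition (N) of section 3.2. The hypothesis on the adjoint state is not needed. For $r=0$, estimate (1.5) already contains (1.4). For $r\ge s$, it gives the order $2s$.

We then show that neither line of (1.5) can be improved (Theorem 5.7). The lower bounds require quasi-uniform meshes, inactive constraints, a piecewise constant permittivity with constant $\sigma/\varepsilon$, and a simple dominant edge exponent that varies with the control. In that setting the error has exact order $h^{2\lambda^*}|\log h|^2$ for an open cone of sources and all smooth desired states that make $\mathbf u^*$ a nondegenerate local solution. It thus exceeds the product of the state and adjoint errors by an unbounded factor.

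The regularity analysis combines the reduction of Maxwell's equations to scalar problems [6, 10] with Kondrat'ev's method [15]. Its endpoint estimate is modeled on the results of [1, 16] for the Laplacian in polygons.

Section 2 fixes notation. Section 3 treats the state equation, and section 4 the optimality system. The upper and lower bounds are proved in section 5. Section 6 verifies the hypotheses of the lower bounds in an example.

## 2. Notation and preliminaries

### 2.1. Notation

Function spaces are complex, and $\mathbf v\cdot\mathbf w$ involves no conjugation. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\|\cdot\|_G$ for the $L^2$ norm on $G$. Balls $B_R(x)$ are intersected with $\Omega$ when they occur in norms. We set

$$
\mathbf V=\mathbf H_0(\operatorname{curl},\Omega),\qquad [\mathbf v,\mathbf w]=\int_\Omega\mathbf v\cdot\mathbf w+\operatorname{curl}\mathbf v\cdot\operatorname{curl}\mathbf w,\qquad \|\mathbf v\|_{\mathbf V}^2=[\overline{\mathbf v},\mathbf v].
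$$

The constants in $\lesssim$ and $\simeq$ do not depend on $h$ or on the scale parameters $t,\tau,R$. We assume $h\le1/2$ and put $L=|\log h|$. The symbols $\partial_k$, $\nabla j$, and $\nabla^2j$ refer to derivatives with respect to the control.

We use the regular decompositions [5, 14]

$$
\mathbf V=(\mathbf V\cap\mathbf H^1(\Omega))+\nabla H_0^1(\Omega),\qquad \mathbf H(\operatorname{curl},\Omega)=\mathbf H^1(\Omega)+\nabla H^1(\Omega), \tag{2.1}
$$

in which both components are bounded by the $\mathbf H(\operatorname{curl})$ norm of the field.

### 2.2. Piecewise smooth fields

Fix a conforming tetrahedral mesh $\mathscr T_{\rm in}$ that resolves the partition. For $0\le r\le1$, the space $P\mathbf H^r$ consists of the fields that belong to $\mathbf H^r(T)$ for all $T\in\mathscr T_{\rm in}$. Derivatives of such fields are taken piecewise. For $0<t\le1$, define

$$
K(t,\mathbf F)=\inf_{\mathbf G\in P\mathbf H^1}\big(\|\mathbf F-\mathbf G\|+t\|\mathbf G\|_{P\mathbf H^1}\big),\qquad J(t,\mathbf F)=\|\mathbf F\|+t\|\mathbf F\|_{P\mathbf H^1},
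$$

and

$$
\|\mathbf F\|_{s,m}=\sup_{0<t\le1}\frac{K(t,\mathbf F)}{t^s(1+|\log t|)^m},\qquad \|\mathbf v\|_{\mathbf V,s,m}=\|\mathbf v\|_{s,m}+\|\operatorname{curl}\mathbf v\|_{s,m}.
$$

Conjugation and multiplication by piecewise Lipschitz functions are bounded in these norms. Real interpolation [4] gives

$$
\|\mathbf F\|_{r,0}\lesssim\|\mathbf F\|_{P\mathbf H^r}\lesssim\|\mathbf F\|^{1-r}\|\mathbf F\|_{P\mathbf H^1}^r. \tag{2.2}
$$

## 3. The state equation

### 3.1. The model problem

For $\mathbf u\in(0,\infty)^\ell$, introduce the symmetric bilinear forms

$$
\mathfrak b_k(\mathbf v,\mathbf w)=-\omega^2\int_{\Omega_k}\varepsilon_\sigma\mathbf v\cdot\mathbf w,\qquad
\mathfrak a_{\mathbf u}(\mathbf v,\mathbf w)=\int_\Omega\mu^{-1}\operatorname{curl}\mathbf v\cdot\operatorname{curl}\mathbf w+\sum_ku_k\mathfrak b_k(\mathbf v,\mathbf w).
$$

Taking imaginary and then real parts shows that $|\mathfrak a_{\mathbf u}(\mathbf v,\overline{\mathbf v})|\gtrsim\|\mathbf v\|_{\mathbf V}^2$, uniformly on $U_{ad}$. We fix $\mathbf u^*\in U_{ad}$ and write $\mathfrak a=\mathfrak a_{\mathbf u^*}$. The model problem is to find $\mathbf v\in\mathbf V$ with

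$$
\mathfrak a(\mathbf v,\mathbf w)=\int_\Omega\mathbf F\cdot\mathbf w+\mathbf G\cdot\operatorname{curl}\mathbf w\qquad\forall\mathbf w\in\mathbf V. \tag{3.1}
$$

It is well posed for $\mathbf F,\mathbf G\in\mathbf L^2(\Omega)$.

Its regularity is governed by two scalar problems of the form

$$
\phi\in H,\qquad\int_\Omega a\nabla\phi\cdot\nabla\eta=\int_\Omega\mathbf F\cdot\nabla\eta\qquad\forall\eta\in H. \tag{3.2}
$$

In the *electric* case, $a=\varepsilon_\sigma\cdot\mathbf u^*$ and $H=H_0^1(\Omega)$. In the *magnetic* case, $a=\mu$ and $H=H^1(\Omega)$. We denote the maps $\mathbf F\mapsto\nabla\phi$ by $\mathcal R_e$ and $\mathcal R_m$. Both are bounded on $\mathbf L^2(\Omega)$.

**Definition 3.1 (admissible exponent).** A number $\lambda\in(0,1)$ is *admissible* at $\mathbf u^*$ if both $\mathcal R=\mathcal R_e$ and $\mathcal R=\mathcal R_m$ satisfy

$$
K(t,\mathcal R\mathbf F)\lesssim(t/\tau)^\lambda J(\tau,\mathbf F),\qquad 0<t\le\tau\le1,\quad\mathbf F\in P\mathbf H^1. \tag{3.3}
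$$

The exponent $\mathfrak t<1/2$ in (1.4) stems from the shift theorems of [6, 9], which state that $\mathcal R_e$ and $\mathcal R_m$ are bounded on $\mathbf H^s(\Omega)=P\mathbf H^s$ for $s<\mathfrak t$. By (2.2), every $s\in(0,\mathfrak t)$ is admissible. We now identify admissible exponents from the geometry.

### 3.2. Singular exponents and extra regularity

To each vertex and each edge of $\mathscr T_{\rm in}$ we attach a subset $\Sigma$ of the unit sphere of $\mathbb R^n$. For a vertex, $n=3$ and $\Sigma$ is the set of directions that point into $\Omega$. For an edge, $n=2$ and $\Sigma$ is the arc or circle of such directions orthogonal to the edge.

The adjacent tetrahedra divide $\Sigma$ into pieces. On the piece that belongs to $T$, let $a_0$ be the value of $a|_T$ at the vertex, or at a point of the closed edge. As this point varies, $a_0$ runs through a compact family. Let $H_\Sigma=H_0^1(\Sigma)$ in the electric case and $H_\Sigma=H^1(\Sigma)$ in the magnetic case. Consider the eigenvalue problem

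$$
\Theta\in H_\Sigma,\qquad\int_\Sigma a_0\nabla_\Sigma\Theta\cdot\nabla_\Sigma\Xi=\Lambda\int_\Sigma a_0\Theta\,\Xi\qquad\forall\Xi\in H_\Sigma. \tag{3.4}
$$

The values of $a_0$ lie in a fixed compact subset of $\{z\neq0:0\le\arg z<\pi/2\}$. Hence the eigenvalue $0$, if present, is algebraically simple, with constant eigenfunction. The other eigenvalues satisfy $\operatorname{Re}\Lambda\gtrsim|\Lambda|\gtrsim1$, by the choice $\Xi=\overline\Theta$ and Poincaré's inequality.

Put $n'=(n-2)/2$. The *singular exponents* are the numbers $\nu=(\Lambda+n'^2)^{1/2}$ with $\Lambda\ne0$ and $\operatorname{Re}\nu>0$. Let $\lambda_E$ be the infimum of $\min\{1,\operatorname{Re}\nu\}$ over all edge exponents, electric and magnetic. Define $\lambda_V$ in the same way from the vertices, and set

$$
\lambda^*=\min\{\lambda_E,\lambda_V\}\in(0,1].
$$

The nonresonance condition is the following.

**(N)** We have $\lambda_E\ne\lambda_V$. Moreover, either $\sigma/\varepsilon$ is constant, or every electric eigenvalue with $\operatorname{Re}\nu=\lambda^*$ is algebraically simple.

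Write $C_t=\{\varrho\vartheta:0<\varrho<t,\ \vartheta\in\Sigma\}$, and extend $a_0$ to this cone independently of $\varrho$.

**Lemma 3.2 (decay in a cone).** *Let $\gamma\in(0,1)$. For an edge, assume that $\gamma<\lambda_E$, or that $\gamma=\lambda_E=\lambda^*$ and (N) holds. For a vertex, assume the same with $\lambda_V$. Let $|a-a_0|\lesssim\varrho$ in $C_1$, and let $\psi\in H^1(C_1)$ satisfy*

$$
\int_{C_1}a\nabla\psi\cdot\nabla\eta=\int_{C_1}\mathbf F\cdot\nabla\eta+g\eta
$$

*for all $\eta\in H^1(C_1)$ that vanish near $\varrho=1$. In the electric case, $\psi$ and $\eta$ vanish on the lateral boundary. Then, uniformly in $a_0$ and $0<t\le1$,*

$$
\|\nabla\psi\|_{C_t}\lesssim t^\gamma M,\qquad M=\|\nabla\psi\|_{C_1}+\|\mathbf F\|_{P\mathbf H^1(C_1)}+\|g\|_{C_1}.
$$

*Proof.* We follow Kondrat'ev's method in three steps.

*Step 1* (localization). If $H_\Sigma$ contains the constants, subtract the mean of $\psi$. In all cases $\|\psi\|_{H^1(C_1)}\lesssim M$. Let $\chi(\varrho)$ be a smooth cutoff that equals one for $\varrho\le1/2$ and vanishes near $\varrho=1$. Then $\chi\psi$ solves the equation with coefficient $a_0$ and data

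$$
\mathbf F'=\chi\mathbf F+a\psi\nabla\chi+(a_0-a)\nabla(\chi\psi),\qquad g'=\chi g+(\mathbf F-a\nabla\psi)\cdot\nabla\chi.
$$

The Sobolev and Hölder inequalities give, for every $\beta<1$,

$$
\|\varrho^{-\beta}\chi\psi\|_{C_1}+\|\varrho^{-\beta}\mathbf F'\|_{C_1}+\|\varrho^{1-\beta}g'\|_{C_1}\lesssim M. \tag{3.5}
$$

*Step 2* (Mellin transform). Let $\hat\psi(z)=\int_0^\infty\varrho^{n'-z}\chi\psi\,d\varrho/\varrho$. Define $\hat{\mathbf F}$ and $\hat g$ from $\mathbf F'$ and $g'$ with the weights $\varrho^{n'+1-z}$ and $\varrho^{n'+2-z}$. By (3.5), $\hat\psi$ is holomorphic for $\operatorname{Re}z<0$, and $\hat{\mathbf F},\hat g$ are holomorphic for $\operatorname{Re}z<1$. The test function $\varrho^{-z-n'}\Xi(\vartheta)$ yields

$$
\int_\Sigma a_0\big(\nabla_\Sigma\hat\psi\cdot\nabla_\Sigma\Xi+(n'^2-z^2)\hat\psi\,\Xi\big)=\int_\Sigma\hat{\mathbf F}\cdot\nabla_\Sigma\Xi+\big(\hat g-(z+n')\hat{\mathbf F}\cdot\vartheta\big)\Xi. \tag{3.6}
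$$

If $|\operatorname{Re}z|\le1$ and $|\operatorname{Im}z|\ge2$, the values of $a_0$ and $(n'^2-z^2)a_0$ lie in a sector whose opening is uniformly less than $\pi$. The left-hand side is then coercive, and

$$
\|\nabla_\Sigma\hat\psi\|_\Sigma+(1+|z|)\|\hat\psi\|_\Sigma\lesssim\|\hat{\mathbf F}\|_\Sigma+\|\hat g\|_\Sigma. \tag{3.7}
$$

By the analytic Fredholm theorem, (3.6) continues $\hat\psi$ meromorphically to $\operatorname{Re}z<1$. Its poles are among $\pm n'$ and $\pm\nu$.

*Step 3* (shift of the contour). By compactness, it suffices to obtain a uniform bound for the members $a_0$ of the family that are close to a given one. Choose $\beta\in(\gamma,1)\setminus\{1/2\}$ so that the given coefficient has no exponent with real part in $(\gamma,\beta]$. For nearby coefficients, (3.7) holds uniformly on the whole line $\operatorname{Re}z=\beta$.

The exponents to the left of this line are bounded in number, stay away from it, and have real part at least $\gamma$. They are simple poles of the solution operator of (3.6), with uniformly bounded residues. If the phase of $a_0$ is constant, this follows from the spectral theorem. Otherwise it follows from (N) and the continuity of simple eigenprojections.

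In the inversion formula, move the line of integration from $\operatorname{Re}z=-\frac12\min\{\gamma,\frac12\}$ to $\operatorname{Re}z=\beta$. The residue theorem, Plancherel's identity, (3.5), and (3.7) give

$$
\chi\psi=c_0+c_1\log\varrho+\sum_{\gamma\le\operatorname{Re}\nu<\beta}\varrho^{\nu-n'}\Theta_\nu+\psi_1,\qquad \sum_\nu\|\Theta_\nu\|_{H^1(\Sigma)}+\|\varrho^{-\beta}\nabla\psi_1\|_{C_1}\lesssim M.
$$

The logarithm can arise only for $n=2$. There $c_1=0$, because every other term has finite energy. Since $\|\nabla(\varrho^{\nu-n'}\Theta_\nu)\|_{C_t}\lesssim t^{\operatorname{Re}\nu}M$, the assertion follows. ∎

**Theorem 3.3 (admissible exponents).** *Every $\lambda\in(0,\lambda^*)$ is admissible. If (N) holds, then $\lambda^*$ is admissible.*

*Proof.* Choose $\gamma_E\neq\gamma_V$ with $\min\{\gamma_E,\gamma_V\}=\lambda$ such that Lemma 3.2 applies to the edges with $\gamma_E$ and to the vertices with $\gamma_V$. Let $\phi$ solve (3.2). Abbreviate

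$$
J=J(\tau,\mathbf F),\qquad \mathcal N_R(G)=\|\nabla\phi\|_G+\|\mathbf F\|_G+R\|\nabla\mathbf F\|_G,
$$

so that $\mathcal N_\tau(\Omega)\lesssim J$. Let $d_E$ and $d_V$ be the distances to the edges and to the vertices of $\mathscr T_{\rm in}$.

Fix $c\in(0,1/8)$ with two properties. For a vertex $\mathsf v$, the ball $B_c(\mathsf v)$ meets only faces that contain $\mathsf v$. For $x$ on an edge and $R\le c\,d_V(x)$, the ball $B_{4R}(x)$ meets only faces that contain this edge.

*Step 1* (vertices). Apply Lemma 3.2 after rescaling $B_{c\tau}(\mathsf v)$. Since $\|\mathbf F\|_{B_R(\mathsf v)}\lesssim R\|\mathbf F\|_{\mathbf L^6(\Omega)}\lesssim(R/\tau)J$, we get

$$
\mathcal N_R(B_R(\mathsf v))\lesssim(R/\tau)^{\gamma_V}J,\qquad 0<R\le3\tau. \tag{3.8}
$$

For $R\ge c\tau$ this bound is immediate.

*Step 2* (edges). Let $x$ lie on an edge and $t\le R\le c\,d_V(x)$. Rescale so that $R=1$, and let $x_3$ be the coordinate along the edge, centered at $x$. Difference quotients in $x_3$ give

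$$
\|\nabla\partial_{x_3}\phi\|_{C_1\times(-1,1)}\lesssim\mathcal N_1(B_4(x)).
$$

For almost every $x_3$, the slice $\phi(\cdot,x_3)$ solves the plane problem of Lemma 3.2 with data $(F_1,F_2)$ and $g=\partial_{x_3}(a\partial_{x_3}\phi-F_3)$. Apply the lemma to the slices, use the last bound for $\partial_{x_3}\phi$, and integrate in $x_3$. Scaling back gives

$$
\|\nabla\phi\|_{B_R(x)\cap\{d_E<t\}}\lesssim(t/R)^{\gamma_E}\mathcal N_R(B_{4R}(x)). \tag{3.9}
$$

*Step 3* (summation). We claim that

$$
\|\nabla\phi\|_{\{d_E<t\}}\lesssim(t/\tau)^\lambda J\qquad\forall t>0. \tag{3.10}
$$

We may assume $2t\le c\tau$. Put $R_i=2^{-i}\tau$, and let $i_0$ be the last index with $2t\le cR_{i_0}$. Let $E_0$ be the set of edge points with $d_V\ge R_0$. For $1\le i\le i_0$, let $E_i$ be the set of edge points with $R_i\le d_V<2R_i$.

Choose a maximal $cR_i/2$-separated subset of $E_i$. The balls of radius $cR_i$ about its points cover the $t$-neighborhood of $E_i$. The fourfold balls have bounded overlap and, for $i\ge1$, lie in $\bigcup_{\mathsf v}B_{3R_i}(\mathsf v)$. The rest of $\{d_E<t\}$ lies in $\bigcup_{\mathsf v}B_{2R_{i_0}}(\mathsf v)$, and $R_{i_0}\simeq t$. Hence (3.8) and (3.9) imply

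$$
\|\nabla\phi\|^2_{\{d_E<t\}}\lesssim\Big(\sum_{i=0}^{i_0}(t/R_i)^{2\gamma_E}(R_i/\tau)^{2\gamma_V}+(t/\tau)^{2\gamma_V}\Big)J^2.
$$

The sum is geometric with ratio different from one. It is thus controlled by its first or last term, which proves (3.10).

*Step 4* (away from the edges). A ball whose radius is a small fixed multiple of the value of $d_E$ at its center meets at most one face. In such a ball, tangential difference quotients and the equation bound the piecewise second derivatives of $\phi$. A Whitney covering gives

$$
\|\nabla^2\phi\|_{\{d_E>t\}}\lesssim\|d_E^{-1}\nabla\phi\|_{\{d_E>t/2\}}+\|\nabla\mathbf F\|.
$$

In the definition of $K(t,\nabla\phi)$, choose $\mathbf G=\min\{1,(d_E/t-1)_+\}\nabla\phi$. By (3.10) and $\lambda<1$,

$$
K(t,\nabla\phi)\lesssim\sum_{i\ge0}2^{-i}\|\nabla\phi\|_{\{d_E<2^it\}}+t\|\mathbf F\|_{P\mathbf H^1}\lesssim(t/\tau)^\lambda J.\qquad∎
$$

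**Theorem 3.4 (extra regularity).** *Let $\lambda$ be admissible and let $\mathbf v$ solve (3.1). Then*

(i) $\|\mathbf v\|_{\mathbf V,\lambda,m+1}\lesssim\|\mathbf F\|_{\lambda,m}+\|\mathbf G\|_{\lambda,m}$ *for $m\ge0$;*

(ii) $\|\mathbf v\|_{\mathbf V,\min\{r,\lambda\},0}\lesssim\|\mathbf F\|_{r,0}+\|\mathbf G\|_{r,0}$ *for $r\in[0,1]\setminus\{\lambda\}$;*

(iii) $\|\mathbf v\|_{\mathbf V,\lambda,0}\lesssim\|\mathbf F\|_{\mathbf H(\operatorname{div},\Omega)}$ *if $\mathbf G=\mathbf 0$.*

*Proof.* Let $2^{-i_0-1}<t\le2^{-i_0}$, and let $\mathbf F_i\in P\mathbf H^1$ realize $K(2^{-i},\mathbf F)$ up to a factor two. Write

$$
\mathbf F=\mathbf F_0+\sum_{i=1}^{i_0}(\mathbf F_i-\mathbf F_{i-1})+(\mathbf F-\mathbf F_{i_0}).
$$

Apply (3.3) with $\tau=2^{-i}$ to the term with index $i$, and use $\mathbf L^2$ stability for the last term. This gives

$$
K(t,\mathcal R\mathbf F)\lesssim\sum_{i=0}^{i_0}(2^it)^\lambda K(2^{-i},\mathbf F).
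$$

Summation shows that $\mathcal R_e$ and $\mathcal R_m$ have the mapping properties (i) and (ii).

By (2.1), $\mathbf v=\mathbf v_0+\nabla\phi$ with $\mathbf v_0\in\mathbf H^1(\Omega)$ and $\phi\in H^1_0(\Omega)$. Testing (3.1) with gradients yields

$$
\mathbf v=\mathbf v_0-\mathcal R_e\big((\varepsilon_\sigma\cdot\mathbf u^*)\mathbf v_0+\omega^{-2}\mathbf F\big).
$$

The field $\mu^{-1}\operatorname{curl}\mathbf v-\mathbf G$ has a square integrable curl. It therefore equals $\mathbf h_0+\nabla\psi$ with $\mathbf h_0\in\mathbf H^1(\Omega)$. As $\operatorname{curl}\mathbf v$ is orthogonal to $\nabla H^1(\Omega)$,

$$
\operatorname{curl}\mathbf v=\mu\big(\mathbf h_0+\mathbf G-\mathcal R_m(\mu(\mathbf h_0+\mathbf G))\big).
$$

The $\mathbf H^1$ norms of $\mathbf v_0$ and $\mathbf h_0$ are bounded by $\|\mathbf F\|+\|\mathbf G\|$, and (i) and (ii) follow. For (iii), note that $\mathcal R_e\mathbf F$ depends only on $\operatorname{div}\mathbf F$. In this term we may replace $\mathbf F$ by the gradient of the Newtonian potential of $\operatorname{div}\mathbf F$, which lies in $\mathbf H^1(\Omega)$. ∎

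### 3.3. Finite element approximation

Let $(\mathscr T_h)$ be a shape regular sequence of conforming refinements of $\mathscr T_{\rm in}$ with mesh sizes $h\to0$. Let $\mathbf V_h\subset\mathbf V$ be the lowest order Nédélec space. We denote by $Q_h\mathbf v$ the error of the Galerkin projection of $\mathbf v$ for the form $\mathfrak a$. Thus $\mathbf v-Q_h\mathbf v\in\mathbf V_h$ and $\mathfrak a(Q_h\mathbf v,\mathbf w_h)=0$ for all $\mathbf w_h\in\mathbf V_h$.

There are uniformly $\mathbf L^2$-bounded projections $\Pi_h$ onto $\mathbf V_h$ and $\Pi_h^{\rm div}$ onto the lowest order Raviart–Thomas subspace of $\mathbf H_0(\operatorname{div},\Omega)$ such that $\operatorname{curl}\Pi_h=\Pi_h^{\rm div}\operatorname{curl}$ on $\mathbf V$ [12, Theorem 2.2]. The next estimate is of a known type, cf. [7]; we include the short argument.

**Lemma 3.5 (error estimate).** *For $\mathbf v\in\mathbf V$,*

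$$
\|Q_h\mathbf v\|_{\mathbf V}\lesssim\|\mathbf v-\Pi_h\mathbf v\|_{\mathbf V}\lesssim K(h,\mathbf v)+K(h,\operatorname{curl}\mathbf v)\lesssim h^sL^m\|\mathbf v\|_{\mathbf V,s,m}.
$$

*Moreover, $\|\mathbf v-\Pi_h\mathbf v\|\lesssim h\|\mathbf v\|_{\mathbf H^1(\Omega)}$ for $\mathbf v\in\mathbf V\cap\mathbf H^1(\Omega)$.*

*Proof.* The first inequality is Céa's lemma. Let $\pi_h$ be the $\mathbf L^2$ projection onto piecewise constants, so that $\|\mathbf F-\pi_h\mathbf F\|\lesssim K(h,\mathbf F)$. Averaging the degrees of freedom [11] produces $\mathbf w_h\in\mathbf V_h$ with

$$
\|\pi_h\mathbf v-\mathbf w_h\|^2\lesssim\sum_Sh_S\|\llbracket\pi_h\mathbf v\times\mathbf n\rrbracket\|_S^2\lesssim\|\mathbf v-\pi_h\mathbf v\|^2+h^2\|\operatorname{curl}\mathbf v\|^2.
$$

The sum includes the boundary faces. The second bound follows by testing with the jump times a face bubble and integrating by parts. Hence $\|\mathbf v-\Pi_h\mathbf v\|\lesssim K(h,\mathbf v)+h\|\operatorname{curl}\mathbf v\|$.

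The same argument with normal jumps, applied to the solenoidal field $\operatorname{curl}\mathbf v$, gives $\|\operatorname{curl}(\mathbf v-\Pi_h\mathbf v)\|\lesssim K(h,\operatorname{curl}\mathbf v)$. Finally, $h\|\mathbf F\|\le K(h,\mathbf F)$. ∎

## 4. The optimal control problem

### 4.1. Optimality conditions

Put $\mathfrak g(\mathbf w)=\int_\Omega\overline{\mathbf y}_\Omega\cdot\mathbf w+\overline{\mathbf E}_\Omega\cdot\operatorname{curl}\mathbf w$. The state $\mathbf y(\mathbf u)$ and the adjoint state $\mathbf p(\mathbf u)$ are the solutions in $\mathbf V$ of

$$
\mathfrak a_{\mathbf u}(\mathbf y,\mathbf w)=\int_\Omega\mathbf f\cdot\mathbf w,\qquad\mathfrak a_{\mathbf u}(\mathbf p,\mathbf w)=[\overline{\mathbf y},\mathbf w]-\mathfrak g(\mathbf w)\qquad\forall\mathbf w\in\mathbf V. \tag{4.1}
$$

Both depend smoothly on $\mathbf u$, as does $j(\mathbf u)=\mathcal J(\mathbf y(\mathbf u),\mathbf u)$. A local solution $\mathbf u^*$ satisfies

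$$
\nabla j(\mathbf u^*)\cdot(\mathbf u-\mathbf u^*)\ge0\qquad\forall\mathbf u\in U_{ad}. \tag{4.2}
$$

The critical cone $\mathbf C_{\mathbf u^*}$ consists of the $\mathbf v\in\mathbb R^\ell$ such that $v_k\ge0$ if $u_k^*=a_k$, $v_k\le0$ if $u_k^*=b_k$, and $v_k=0$ if $\partial_kj(\mathbf u^*)\ne0$. The second-order sufficient condition of [13] requires positivity of the Hessian on $\mathbf C_{\mathbf u^*}\setminus\{\mathbf 0\}$. Equivalently, there is $c_*>0$ with

$$
\mathbf v\cdot\nabla^2j(\mathbf u^*)\mathbf v\ge c_*|\mathbf v|^2\qquad\forall\mathbf v\in\mathbf C_{\mathbf u^*}. \tag{4.3}
$$

Conditions (4.2) and (4.3) make $\mathbf u^*$ a strict local solution.

### 4.2. Regularity of the optimal variables

From now on, functions of the control are evaluated at $\mathbf u^*$ unless an argument is shown. The derivatives $\mathbf z_k=\partial_k\mathbf y$ and $\mathbf q_k=\partial_k\mathbf p$ solve

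$$
\mathfrak a(\mathbf z_k,\mathbf w)=-\mathfrak b_k(\mathbf y,\mathbf w),\qquad\mathfrak a(\mathbf q_k,\mathbf w)=[\overline{\mathbf z}_k,\mathbf w]-\mathfrak b_k(\mathbf p,\mathbf w). \tag{4.4}
$$

We split $\mathbf p=\mathbf p^0+\mathbf p^1$, where $\mathbf p^0$ is the adjoint state for $\mathfrak g=0$, and set $\mathbf q_k^i=\partial_k\mathbf p^i$.

**Proposition 4.1 (regularity).** *Let $\lambda$ be admissible. Then*

$$
\|\mathbf y\|_{\mathbf V,\lambda,0}+\|\mathbf z_k\|_{\mathbf V,\lambda,1}+\|\mathbf p^0\|_{\mathbf V,\lambda,1}+\|\mathbf q_k^0\|_{\mathbf V,\lambda,2}\lesssim\|\mathbf f\|_{\mathbf H(\operatorname{div},\Omega)}.
$$

*If $\mathbf y_\Omega,\mathbf E_\Omega\in P\mathbf H^r$, the norms $\|\cdot\|_{\mathbf V,s,m}$ of $\mathbf p^1$ and $\mathbf q_k^1$ are finite for the following pairs $(s,m)$:*

| | $r<\lambda$ | $r=\lambda$ | $r>\lambda$ |
|---|---|---|---|
| $\mathbf p^1$ | $(r,0)$ | $(\lambda,1)$ | $(\lambda,0)$ |
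| $\mathbf q_k^1$ | $(r,0)$ | $(\lambda,2)$ | $(\lambda,1)$ |

*Proof.* Theorem 3.4(iii) gives the bound for $\mathbf y$. Part (i), applied to (4.1) and (4.4), gives the bounds for $\mathbf z_k$ and $\mathbf p^0$, and then for $\mathbf q^0_k$. The table follows from (2.2) and parts (i) and (ii), applied to $\mathfrak a(\mathbf p^1,\cdot)=-\mathfrak g$ and $\mathfrak a(\mathbf q_k^1,\cdot)=-\mathfrak b_k(\mathbf p^1,\cdot)$. ∎

## 5. Finite element approximation

Define $\mathbf y_h(\mathbf u)$ and $\mathbf p_h(\mathbf u)$ by (4.1) with $\mathbf V_h$ in place of $\mathbf V$, and let $j_h(\mathbf u)=\mathcal J(\mathbf y_h(\mathbf u),\mathbf u)$. The discrete problem is to minimize $j_h$ over $U_{ad}$. Its local solutions $\mathbf u_h^*$ satisfy

$$
\nabla j_h(\mathbf u_h^*)\cdot(\mathbf u-\mathbf u_h^*)\ge0\qquad\forall\mathbf u\in U_{ad}. \tag{5.1}
$$

### 5.1. Convergence of the discretization

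**Lemma 5.1 (convergence and stability).** *Let $\mathbf u^*$ satisfy (4.2) and (4.3). Then there are discrete local solutions that converge to $\mathbf u^*$. For any solutions $\mathbf u_h^*\to\mathbf u^*$ of (5.1) and all small $h$,*

$$
|\mathbf u^*-\mathbf u_h^*|\le2c_*^{-1}|\nabla(j-j_h)(\mathbf u^*)|. \tag{5.2}
$$

*If $\mathbf u^*$ is an interior point of $U_{ad}$, then $|\mathbf u^*-\mathbf u_h^*|\simeq|\nabla(j-j_h)(\mathbf u^*)|$.*

*Proof.* Differentiating the discrete equations shows that each control derivative of $\mathbf y_h$ and $\mathbf p_h$ is bounded on $U_{ad}$, uniformly in $h$. By Céa's lemma, density, and induction on the order, the derivatives of $\mathbf y_h$ converge pointwise to those of $\mathbf y$. Equicontinuity gives $j_h\to j$ in $C^2(U_{ad})$. Minimizers of $j_h$ over the intersection of $U_{ad}$ with a small closed ball about $\mathbf u^*$ therefore converge to $\mathbf u^*$, and they are eventually local solutions.

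Let $\mathbf v=\mathbf u_h^*-\mathbf u^*$. If $\partial_kj(\mathbf u^*)\neq0$, then $\partial_kj_h(\mathbf u_h^*)$ has the same sign for small $h$. In that case (4.2) and (5.1) force $v_k=0$. Thus $\mathbf v\in\mathbf C_{\mathbf u^*}$ and $\nabla j(\mathbf u^*)\cdot\mathbf v=0$. Moreover,

$$
\nabla j_h(\mathbf u_h^*)-\nabla j_h(\mathbf u^*)=M_h\mathbf v,\qquad M_h=\int_0^1\nabla^2j_h(\mathbf u^*+t\mathbf v)\,dt\to\nabla^2j(\mathbf u^*).
$$

By (4.3) and (5.1),

$$
\tfrac12c_*|\mathbf v|^2\le\mathbf v\cdot M_h\mathbf v\le-\nabla j_h(\mathbf u^*)\cdot\mathbf v=\nabla(j-j_h)(\mathbf u^*)\cdot\mathbf v,
$$

which proves (5.2). In the interior case, $\nabla j(\mathbf u^*)=\nabla j_h(\mathbf u_h^*)=\mathbf 0$. Hence $M_h\mathbf v=\nabla(j-j_h)(\mathbf u^*)$. ∎

The right-hand side of (5.2) is evaluated at $\mathbf u^*$. Only the singular exponents at the optimal control will therefore matter.

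### 5.2. A priori error estimates

Let $\mathbf e(\mathbf u)=\mathbf y(\mathbf u)-\mathbf y_h(\mathbf u)$. At $\mathbf u^*$ we have $\mathbf e=Q_h\mathbf y$.

**Lemma 5.2 (error representation).** *We have $\|\partial_k\mathbf e\|_{\mathbf V}\lesssim\|Q_h\mathbf z_k\|_{\mathbf V}+\|\mathbf e\|_{\mathbf V}$ and*

$$
\partial_k(j-j_h)=\operatorname{Re}\big\{\mathfrak a(Q_h\mathbf z_k,Q_h\mathbf p)+\mathfrak a(\mathbf e,Q_h\mathbf q_k)+\mathfrak b_k(\mathbf e,Q_h\mathbf p)-[\overline{\mathbf e},\partial_k\mathbf e]\big\}. \tag{5.3}
$$

*Proof.* Galerkin orthogonality and its derivative read

$$
\mathfrak a(\mathbf e,\mathbf w_h)=0,\qquad\mathfrak a(\partial_k\mathbf e,\mathbf w_h)+\mathfrak b_k(\mathbf e,\mathbf w_h)=0\qquad\forall\mathbf w_h\in\mathbf V_h. \tag{5.4}
$$

The field $\partial_k\mathbf e-Q_h\mathbf z_k$ belongs to $\mathbf V_h$. By (5.4), its norm is bounded by a multiple of $\|\mathbf e\|_{\mathbf V}$.

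Expanding the squares in (1.1) and using (4.1), we find for every control that

$$
j-j_h=\operatorname{Re}\{[\overline{\mathbf y},\mathbf e]-\mathfrak g(\mathbf e)\}-\tfrac12\|\mathbf e\|_{\mathbf V}^2=\operatorname{Re}\mathfrak a_{\mathbf u}(\mathbf e,\mathbf p)-\tfrac12\|\mathbf e\|_{\mathbf V}^2.
$$

Differentiate this identity at $\mathbf u^*$. By (5.4), we may replace $\mathbf p$ by $Q_h\mathbf p$ and $\mathbf q_k$ by $Q_h\mathbf q_k$ in the result. Symmetry of $\mathfrak a$ gives $\mathfrak a(\partial_k\mathbf e,Q_h\mathbf p)=\mathfrak a(Q_h\mathbf z_k,Q_h\mathbf p)$, and (5.3) follows. ∎

We separate the contributions of the source and of the desired states:

$$
\nabla(j-j_h)(\mathbf u^*)=\mathcal A_h(\mathbf f)+\mathcal B_h,\qquad \mathcal A_h(\mathbf f)_k=\tfrac12\partial_k\big(\|\mathbf y\|_{\mathbf V}^2-\|\mathbf y_h\|_{\mathbf V}^2\big),\quad(\mathcal B_h)_k=-\operatorname{Re}\mathfrak g(\partial_k\mathbf e).
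$$

The map $\mathcal A_h$ is quadratic over $\mathbb R$.

**Proposition 5.3 (consistency error).** *Let $\lambda$ be admissible and $\mathbf y_\Omega,\mathbf E_\Omega\in P\mathbf H^r$. Then*

$$
|\mathcal A_h(\mathbf f)|\lesssim h^{2\lambda}L^2\|\mathbf f\|^2_{\mathbf H(\operatorname{div},\Omega)},\qquad
|\mathcal B_h|\lesssim\begin{cases}h^{\lambda+r}L,&r<\lambda,\\h^{2\lambda}L^2,&r=\lambda,\\h^{2\lambda}L,&r>\lambda.\end{cases}
$$

*Proof.* The component $\mathcal A_h(\mathbf f)_k$ is the right-hand side of (5.3) with $\mathbf p^0,\mathbf q_k^0$ in place of $\mathbf p,\mathbf q_k$. The component $(\mathcal B_h)_k$ consists of the first three terms with $\mathbf p^1,\mathbf q_k^1$. Bound each term by the product of the norms of its arguments, and apply Lemma 3.5 and Proposition 4.1. ∎

We can now state the main upper bound. Write $\mathbf y_h^*=\mathbf y_h(\mathbf u_h^*)$ and $\mathbf p_h^*=\mathbf p_h(\mathbf u_h^*)$.

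**Theorem 5.4 (a priori error estimate).** *Let $\mathbf u^*$ satisfy (4.2) and (4.3), and let $\mathbf u_h^*\to\mathbf u^*$ solve (5.1). Let $\mathbf y_\Omega,\mathbf E_\Omega\in P\mathbf H^r$ with $0\le r\le1$. Let $\lambda$ be admissible at $\mathbf u^*$; this covers all $0<\lambda<\max\{\lambda^*,\mathfrak t\}$ and, under (N), $\lambda=\lambda^*$. Then, for all small $h$,*

$$
|\mathbf u^*-\mathbf u_h^*|\lesssim\begin{cases}h^{2\lambda}|\log h|^2,&r\ge\lambda,\\h^{\lambda+r}|\log h|,&r<\lambda.\end{cases}
$$

*Moreover,*

$$
\|\mathbf y-\mathbf y_h^*\|_{\mathbf V}\lesssim h^\lambda+h^{\lambda+r}|\log h|,\qquad\|\mathbf p-\mathbf p_h^*\|_{\mathbf V}\lesssim h^r+h^\lambda|\log h|.
$$

*Proof.* The control estimate follows from Lemma 5.1 and Proposition 5.3. Since $\mathbf y_h$ and $\mathbf p_h$ are uniformly Lipschitz in the control, Galerkin stability gives

$$
\|\mathbf y-\mathbf y_h^*\|_{\mathbf V}\lesssim\|Q_h\mathbf y\|_{\mathbf V}+|\mathbf u^*-\mathbf u_h^*|,\qquad
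\|\mathbf p-\mathbf p_h^*\|_{\mathbf V}\lesssim\|Q_h\mathbf p\|_{\mathbf V}+\|Q_h\mathbf y\|_{\mathbf V}+|\mathbf u^*-\mathbf u_h^*|.
$$

Lemma 3.5 and Proposition 4.1 complete the proof. ∎

In particular, $|\mathbf u^*-\mathbf u_h^*|\lesssim h^{s+\min\{s,r\}}$ for every $0<s<\max\{\lambda^*,\mathfrak t\}$. To see this, apply the theorem with a slightly larger $\lambda$.

### 5.3. Lower bounds

In this section we make the following assumptions.

**(L1)** The meshes are quasi-uniform, and $\mathbf u^*$ is an interior point of $U_{ad}$. Moreover, $\varepsilon_\sigma=\kappa\varepsilon$, where $\kappa\in\mathbb C$ is constant and $\varepsilon$ has a constant value $\varepsilon_k$ on each $\Omega_k$.

**(L2)** We have $\lambda:=\lambda_E<\lambda_V$, and $\lambda^2$ is a simple eigenvalue of the electric problem (3.4) at some edge $\mathsf e$.

The simple eigenvalue extends to a smooth branch $\lambda(\mathbf u)^2$ near $\mathbf u^*$, with real eigenfunctions $\Theta_{\mathbf u}$ that depend smoothly on $\mathbf u$. Let $D=\sum_k\varepsilon_k^{-1}\partial_k$.

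**(L3)** $D\lambda(\mathbf u^*)\ne0$.

By Theorem 3.3, $\lambda=\lambda^*$ is admissible. We write $c_{\mathbf u}=\varepsilon\cdot\mathbf u$, so that $Dc_{\mathbf u}=1$.

Take cylindrical coordinates $(\varrho,\theta,x_3)$ about $\mathsf e$. Let $\chi=\chi_1(\varrho)\chi_2(x_3)$ be a smooth cutoff supported in a small cylinder about the midpoint of $\mathsf e$, with $\chi=1$ in a smaller cylinder. Define the real fields

$$
S_{\mathbf u}=\varrho^{\lambda(\mathbf u)}\Theta_{\mathbf u}(\theta),\qquad\mathbf s(\mathbf u)=\nabla(\chi S_{\mathbf u})\in\mathbf V,\qquad\mathbf d(\mathbf u)=c_{\mathbf u}\mathbf s(\mathbf u).
$$

We have $\operatorname{div}(c_{\mathbf u}\nabla S_{\mathbf u})=0$, and $\nabla\chi$ is tangent to the interfaces. Hence

$$
\operatorname{div}\mathbf d=c_{\mathbf u}(2\nabla\chi\cdot\nabla S_{\mathbf u}+S_{\mathbf u}\Delta\chi),
$$

and $\mathbf u\mapsto\mathbf d(\mathbf u)$ is smooth with values in $\mathbf H(\operatorname{div},\Omega)$. The source $\mathbf f_0=-\omega^2\kappa\,\mathbf d(\mathbf u^*)$ has the state $\mathbf y=\mathbf s$ at $\mathbf u^*$.

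**Lemma 5.5 (the error in the singular field).** *For small $h$ there are real fields $\boldsymbol\psi_h\in C_c^\infty(\Omega)^3$, orthogonal to $\mathbf V_h$ in $\mathbf L^2$, with*

$$
\|\boldsymbol\psi_h\|_{P\mathbf H^r}\lesssim h^{-r}\quad(0\le r\le1),\qquad\int_\Omega\mathbf s\cdot\boldsymbol\psi_h\gtrsim h^\lambda. \tag{5.5}
$$

*Furthermore, $\mathbf e=Q_h\mathbf s$ satisfies $\|\mathbf e\|\simeq\|\mathbf e\|_{\mathbf V}\simeq h^\lambda$ and $\|\operatorname{curl}\mathbf e\|^2\lesssim h^{3\lambda}$.*

*Proof. Step 1* (test fields). Select $\simeq h^{-1}$ tetrahedra $T\subset\{\chi=1\}$, each with an edge on $\mathsf e$. Their incenters $x_T$ satisfy $\varrho(x_T)\simeq h$.

In each sector about $\mathsf e$, $S=\operatorname{Re}(C(x_1+\mathrm ix_2)^\lambda)$ for some constant $C$. We have $C\ne0$, because $(\Theta,c_{\mathbf u^*}\Theta')$ is a nontrivial solution of a linear system of ordinary differential equations. Hence there is a unit vector $\mathbf t\perp\mathsf e$ with $\partial_{\mathbf t}^3S(x_T)\gtrsim h^{\lambda-3}$. The fourth derivatives of $S$ are $O(h^{\lambda-4})$ near $x_T$. The lower bound thus persists on a ball $B_{\delta h}(x_T)\subset T$, with $\delta$ independent of $h$.

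Let $b_T\ge0$ be a fixed bump function rescaled to this ball, and set $\boldsymbol\psi_T=h\,\mathbf t\,\partial_{\mathbf t}^2b_T$. This field is orthogonal to affine fields, and

$$
\|\boldsymbol\psi_T\|^2+h^2\|\nabla\boldsymbol\psi_T\|^2\lesssim h,\qquad\int\mathbf s\cdot\boldsymbol\psi_T=h\int b_T\,\partial_{\mathbf t}^3S\gtrsim h^{1+\lambda}.
$$

The sum $\boldsymbol\psi_h=\sum_T\boldsymbol\psi_T$ satisfies (5.5), by (2.2). As $\int\mathbf e\cdot\boldsymbol\psi_h=\int\mathbf s\cdot\boldsymbol\psi_h$, we obtain $\|\mathbf e\|\gtrsim h^\lambda$. The upper bound follows from Theorem 3.4(iii) and Lemma 3.5.

*Step 2* (the curl). By (2.1), $\mathbf e=\mathbf e_0+\nabla\phi$ with $\mathbf e_0\in\mathbf V$ and $\|\mathbf e_0\|_{\mathbf H^1(\Omega)}\lesssim h^\lambda$. Since $\operatorname{curl}\mathbf s=\mathbf 0$, the field $\operatorname{curl}\mathbf e$ is discrete. Thus $\operatorname{curl}\Pi_h\mathbf e_0=\operatorname{curl}\mathbf e$. Galerkin orthogonality and Lemma 3.5 give

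$$
\|\mu^{-1/2}\operatorname{curl}\mathbf e\|^2=\omega^2\kappa\int_\Omega c_{\mathbf u^*}\mathbf e\cdot\overline{\Pi_h\mathbf e_0}=\omega^2\kappa\int_\Omega c_{\mathbf u^*}\mathbf e\cdot\overline{\mathbf e}_0+O(h^{1+2\lambda}).
$$

Let $\boldsymbol\xi$ solve (3.1) with $\mathbf F=c_{\mathbf u^*}\overline{\mathbf e}_0$ and $\mathbf G=\mathbf 0$. The last integral equals $\mathfrak a(Q_h\boldsymbol\xi,\mathbf e)$. Theorem 3.4(ii) with $r=1$ and Lemma 3.5 yield $\|Q_h\boldsymbol\xi\|_{\mathbf V}\lesssim h^{2\lambda}$. The integral is therefore $O(h^{3\lambda})$. ∎

**Proposition 5.6 (leading term).** *For $\mathbf f=\mathbf f_0$,*

$$
Q_h\mathbf z_k=(\partial_k\lambda)(\log h)\,\mathbf e+O(h^\lambda)\quad\text{in }\mathbf V, \tag{5.6}
$$

*and*

$$
\mathcal A_h(\mathbf f_0)_k=-2(D\lambda)(\partial_k\lambda)\,L^2\,\|c_{\mathbf u^*}^{1/2}\mathbf e\|^2+O(h^{2\lambda}L). \tag{5.7}
$$

*Proof. Step 1* (derivatives of the singular field). Write $\mathbf s(\mathbf u)=h^{\lambda(\mathbf u)}\mathbf s_h(\mathbf u)$, where

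$$
\mathbf s_h(\mathbf u)=\nabla\big(\chi\,(\varrho/h)^{\lambda(\mathbf u)}\Theta_{\mathbf u}\big).
$$

Let $\mathbf w$ be a control derivative of $\mathbf s_h$ at $\mathbf u^*$ of order at most two. Then $\mathbf w\in\mathbf V$, $\operatorname{curl}\mathbf w=\mathbf 0$, and, in each sector,

$$
|\mathbf w|+\varrho|\nabla\mathbf w|\lesssim h^{-\lambda}\varrho^{\lambda-1}(1+|\log(\varrho/h)|)^2.
$$

Cut $\mathbf w$ off at $\varrho\simeq h$ and substitute $\varrho=ht$. Since $0<\lambda<1$,

$$
K(h,\mathbf w)^2\lesssim\int_0^2t^{2\lambda-1}(1+|\log t|)^4\,dt+\int_1^\infty t^{2\lambda-3}(1+\log t)^4\,dt<\infty.
$$

Thus $\|Q_h\mathbf w\|_{\mathbf V}\lesssim1$. The product rule now gives

$$
Q_h\partial_k\mathbf s=(\partial_k\lambda)(\log h)\,\mathbf e+O(h^\lambda),\qquad Q_h\partial_k\partial_l\mathbf s=(\partial_k\lambda)(\partial_l\lambda)L^2\mathbf e+O(h^\lambda L). \tag{5.8}
$$

*Step 2* (state and adjoint state). For $\mathbf u$ near $\mathbf u^*$, set

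$$
\tilde{\mathbf y}=\mathbf y-\mathbf s,\qquad\tilde{\mathbf p}=\mathbf p^0-(\omega^2\kappa)^{-1}D\mathbf s.
$$

The field $\mathbf s$ is real and curl free, and $D\mathbf d=\mathbf s+c_{\mathbf u}D\mathbf s$. Hence (4.1) becomes

$$
\mathfrak a_{\mathbf u}(\tilde{\mathbf y},\mathbf w)=\omega^2\kappa\int_\Omega(\mathbf d(\mathbf u)-\mathbf d(\mathbf u^*))\cdot\mathbf w,\qquad
\mathfrak a_{\mathbf u}(\tilde{\mathbf p},\mathbf w)=[\overline{\tilde{\mathbf y}},\mathbf w]+\int_\Omega D\mathbf d(\mathbf u)\cdot\mathbf w.
$$

At $\mathbf u^*$ we have $\tilde{\mathbf y}=\mathbf 0$. So $\partial_k\tilde{\mathbf y}$ and $\tilde{\mathbf p}$ solve (3.1) with data in $\mathbf H(\operatorname{div},\Omega)$ and $\mathbf G=\mathbf 0$. Their norms $\|\cdot\|_{\mathbf V,\lambda,0}$ are finite by Theorem 3.4(iii). Differentiating the second equation and using parts (i) and (iii) shows that $\|\partial_k\tilde{\mathbf p}\|_{\mathbf V,\lambda,1}<\infty$.

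With Lemma 3.5 and (5.8), this proves (5.6) and

$$
Q_h\mathbf p^0=\frac{D\lambda}{\omega^2\kappa}(\log h)\,\mathbf e+O(h^\lambda),\qquad
Q_h\mathbf q_k^0=\frac{(D\lambda)(\partial_k\lambda)}{\omega^2\kappa}L^2\mathbf e+O(h^\lambda L).
$$

*Step 3* (conclusion). Insert these expansions into (5.3). The last two terms there are $O(h^{2\lambda}L)$, and the first two have the same leading part. Therefore

$$
\mathcal A_h(\mathbf f_0)_k=2(D\lambda)(\partial_k\lambda)L^2\operatorname{Re}\frac{\mathfrak a(\mathbf e,\mathbf e)}{\omega^2\kappa}+O(h^{2\lambda}L).
$$

As $\mathbf s$ is real, $\mathbf e-\overline{\mathbf e}\in\mathbf V_h$. Lemma 5.5 then gives

$$
\mathfrak a(\mathbf e,\mathbf e)=\mathfrak a(\mathbf e,\overline{\mathbf e})=-\omega^2\kappa\|c_{\mathbf u^*}^{1/2}\mathbf e\|^2+O(h^{3\lambda}),
$$

which proves (5.7). ∎

We call $\mathbf u^*$ *nondegenerate* if $\nabla j(\mathbf u^*)=\mathbf 0$ and $\nabla^2j(\mathbf u^*)$ is positive definite. In the next theorem, $\mathbf u_h^*$ denotes any solutions of (5.1) that converge to $\mathbf u^*$.

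**Theorem 5.7 (sharpness).** *Assume (L1)–(L3). There is a nonempty open cone $\mathcal O\subset\mathbf H(\operatorname{div},\Omega)$ with the following properties.*

(i) *Let $\mathbf f\in\mathcal O$, let $\mathbf y_\Omega,\mathbf E_\Omega\in P\mathbf H^r$ with $r>\lambda$, and let $\mathbf u^*$ be nondegenerate. Then, for all small $h$,*

$$
|\mathbf u^*-\mathbf u_h^*|\simeq h^{2\lambda}|\log h|^2.
$$

(ii) *For every $\alpha>0$, there are polynomial fields $\mathbf f,\mathbf y_\Omega,\mathbf E_\Omega$ that satisfy the hypotheses of (i).*

(iii) *Take data as in (i), an exponent $0\le r'<\lambda$, and positive numbers $\gamma_h\to0$. One can add to $\mathbf y_\Omega$ a field of arbitrarily small $P\mathbf H^{r'}$ norm so that $\mathbf u^*$ remains nondegenerate and*

$$
\limsup_{h\to0}\frac{|\mathbf u^*-\mathbf u_h^*|}{\gamma_h\,h^{\lambda+r'}|\log h|}=\infty.
$$

*Proof. Step 1* (the cone and part (i)). By (L3), there is an index $k$ with $\partial_k\lambda\ne0$. Since $\boldsymbol\psi_h\perp\mathbf V_h$, we have

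$$
\int\partial_l\mathbf e\cdot\boldsymbol\psi_h=\int\mathbf z_l\cdot\boldsymbol\psi_h=\int Q_h\mathbf z_l\cdot\boldsymbol\psi_h\qquad\text{for all }l. \tag{5.9}
$$

Lemma 5.5 and Proposition 5.6 show that, for $\mathbf f=\mathbf f_0$ and small $h$,

$$
|\mathcal A_h(\mathbf f)|\gtrsim h^{2\lambda}L^2,\qquad\Big|\operatorname{Re}\int_\Omega\partial_k\mathbf e\cdot\boldsymbol\psi_h\Big|\gtrsim h^\lambda L. \tag{5.10}
$$

The map $\mathbf f\mapsto h^{-2\lambda}L^{-2}\mathcal A_h(\mathbf f)$ is quadratic, and $\mathbf f\mapsto h^{-\lambda}L^{-1}Q_h\mathbf z_k$ is linear. Both are bounded uniformly in $h$, by Propositions 5.3 and 4.1. Hence (5.10) holds on an open ball about $\mathbf f_0$. By homogeneity it holds, with constants depending on $\mathbf f$, on the cone $\mathcal O$ of positive multiples of this ball.

For $r>\lambda$ we have $|\mathcal B_h|\lesssim h^{2\lambda}L$. Lemma 5.1 now gives (i).

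*Step 2* (part (ii)). The sources whose state vanishes on a given $\Omega_l$ form a closed subspace of $\mathbf H(\operatorname{div},\Omega)$. It is proper, since every smooth field with compact support in a tetrahedron of $\mathscr T_{\rm in}$ is a state. Polynomials are dense in $\mathbf H(\operatorname{div},\Omega)$. We can thus choose a polynomial $\mathbf f\in\mathcal O$ whose state does not vanish identically on any $\Omega_l$. By (4.4), the fields $\mathbf z_1,\dots,\mathbf z_\ell$ are then linearly independent.

Let $\langle\cdot,\cdot\rangle$ be the real inner product of $\mathbf L^2\times\mathbf L^2$. Put $Y=(\mathbf y,\operatorname{curl}\mathbf y)$ and $Z_l=\partial_lY$. By density, there are polynomial pairs $P_i$ with $\langle Z_l,P_i\rangle=\delta_{il}$. There is also a polynomial pair $P$ with $\langle Z_l,Y-P\rangle=0$ for all $l$, so close to $Y$ that the matrix

$$
M_{il}=\langle Z_i,Z_l\rangle+\langle\partial_i\partial_lY,Y-P\rangle
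$$

is positive definite. For $N>0$, take the source $N\mathbf f$ and the desired states

$$
(\mathbf y_\Omega,\mathbf E_\Omega)=NP+\frac\alpha N\sum_iu_i^*P_i.
$$

Then $\nabla j(\mathbf u^*)=\mathbf 0$ and $\nabla^2j(\mathbf u^*)=N^2M+O(1)$. A large $N$ proves (ii).

*Step 3* (part (iii)). Consider the real Banach space

$$
X=\Big\{\boldsymbol\psi\in P\mathbf H^{r'}:\operatorname{Re}\int_\Omega\overline{\boldsymbol\psi}\cdot\mathbf z_l=0\text{ for all }l\Big\}.
$$

Adding a small $\boldsymbol\psi\in X$ to $\mathbf y_\Omega$ keeps $\mathbf u^*$ nondegenerate. It changes $\partial_k(j-j_h)(\mathbf u^*)$ by $-\mathcal M_h(\boldsymbol\psi)$, where $\mathcal M_h(\boldsymbol\psi)=\operatorname{Re}\int_\Omega\overline{\boldsymbol\psi}\cdot\partial_k\mathbf e$.

Split $\boldsymbol\psi_h=\boldsymbol\psi_h'+\boldsymbol\psi_h''$ with $\boldsymbol\psi_h'\in X$ and $\boldsymbol\psi_h''$ in a fixed finite-dimensional complement of $X$. By (5.9), $\|\boldsymbol\psi_h''\|_{P\mathbf H^{r'}}\lesssim h^\lambda L$. Consequently $|\mathcal M_h(\boldsymbol\psi_h'')|\lesssim h^{2\lambda}L^2$. From (5.5) and (5.10) we conclude that

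$$
\|\mathcal M_h\|_{X'}\gtrsim h^{\lambda+r'}L.
$$

After enlarging $\gamma_h$, we may assume $\gamma_h\ge h^{\lambda-r'}L$. The Banach–Steinhaus theorem provides $\boldsymbol\psi\in X$ for which $\mathcal M_h(\boldsymbol\psi)/(\gamma_hh^{\lambda+r'}L)$ is unbounded. The same is true of every nonzero multiple of $\boldsymbol\psi$. The unperturbed consistency error is $O(h^{2\lambda}L^2)=O(\gamma_hh^{\lambda+r'}L)$. Lemma 5.1 finishes the proof. ∎

*Remark 5.8 (products of errors).* In case (i), Theorem 5.4 gives

$$
\|\mathbf y-\mathbf y_h^*\|_{\mathbf V}\big(\|\mathbf y-\mathbf y_h^*\|_{\mathbf V}+\|\mathbf p-\mathbf p_h^*\|_{\mathbf V}\big)\lesssim h^{2\lambda}|\log h|.
$$

No constant multiple of this product can therefore bound the control error. The errors in the derivatives $\mathbf z_k$ and $\mathbf q_k$ cannot be omitted from (5.3).

## 6. An example

We verify (L1)–(L3) for a three-dimensional version of Kellogg's checkerboard [20]. Let $\Omega=(-1,1)^2\times(0,1)$, and let $\Omega_1,\dots,\Omega_4$ be its four unit cubes, numbered cyclically about the $x_3$-axis. Take $\mu=\varepsilon=1$, a constant $\sigma>0$, and quasi-uniform meshes. Let $\mathbf u^*=(c_1,c_2,c_1,c_2)$ be an interior point of $U_{ad}$ with $q=c_1/c_2<1$.

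*Edges.* On the axis, the transfer matrix of (3.4) across two quadrants has determinant one and trace

$$
2-(2+q+q^{-1})\sin^2(\pi\nu/2).
$$

A $2\pi$-periodic solution exists exactly when this trace is $\pm2$. The smallest positive exponent is therefore

$$
\lambda=\frac4\pi\arctan\sqrt q\in(0,1).
$$

At $\nu=\lambda$ the off-diagonal entries of the matrix are nonzero, so the eigenvalue is simple.

Every other edge lies inside a homogeneous region, in a flat interface or boundary face, in a right-angled edge of $\Omega$, or where an interface meets $\Gamma$ orthogonally. In each case, solving the ordinary differential equation gives integer exponents. The magnetic edge exponents are integers too. Hence $\lambda_E=\lambda$.

*Vertices.* A vertex exponent $\nu<1$ corresponds to a solution $\psi$ of finite local energy that is homogeneous of degree $\nu-1/2\in(0,1/2)$. If the vertex lies on a horizontal face of $\Omega$, extend $\psi$ by odd or even reflection. The cone and the coefficient are then invariant in $x_3$.

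Difference quotients show that $\partial_{x_3}\psi$ has finite energy near the vertex. Its degree is less than $-1/2$, so it vanishes. Thus $\psi$ solves one of the plane problems above, and $\nu-1/2\ge\lambda$. It follows that $\lambda_V\ge\min\{1,\lambda+1/2\}>\lambda$.

*Dependence on the control.* We have

$$
D\lambda=\frac{d}{dt}\Big|_{t=0}\frac4\pi\arctan\sqrt{\frac{c_1+t}{c_2+t}}>0.
$$

All hypotheses of Theorem 5.7 hold, and $\lambda$ takes every value in $(0,1)$ as $q$ varies.

**Corollary 6.1 (exact order).** *Let $\lambda\in(0,1)$ and $\alpha>0$, and consider the configuration above with $q=\tan^2(\pi\lambda/4)$. There are polynomial data $\mathbf f,\mathbf y_\Omega,\mathbf E_\Omega$ for which $\mathbf u^*$ is a nondegenerate local solution and all discrete local solutions converging to it satisfy*

$$
|\mathbf u^*-\mathbf u_h^*|\simeq h^{2\lambda}|\log h|^2\qquad\text{for all small }h.
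$$
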